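# A SHORT PROOF OF THE COHERENCE GUARANTEE FOR GENERALIZED BASIS-PURSUIT DE-QUANTIZING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pope, Studer, and Baes showed that $\ell_q$-minimization ($0<q\le 1$) under an $\ell_p$ noise constraint ($p\ge 2$) is stable for sufficiently incoherent dictionaries. We prove their theorem in a few lines, from one row of the Gram matrix and without auxiliary lemmas. The argument needs only the sharp condition $k<(1+\mu^{-1})/2$ on the sparsity $k$ and the coherence $\mu$, which for $q<1$ is weaker than the original hypothesis. As in the original proof, the sparse-approximation error is measured in $\ell_q$. The original statement prints an $\ell_1$-norm there, and we show that this version is false for approximately sparse signals when $q<1$.

***Index Terms*—** Sparse recovery, coherence, de-quantizing, non-convex minimization.

## 1. INTRODUCTION

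Suppose that an approximately sparse vector $x\in\mathbb C^{n_a}$ is observed through

$$z=\mathbf Ax+n,$$

where the columns $a_i$ of $\mathbf A\in\mathbb C^{m\times n_a}$ have unit $\ell_2$-norm and $\|n\|_p\le\eta$ for some $2\le p\le\infty$. Rounding errors, for instance, are naturally bounded with $p=\infty$. Extending a decoder of [2], Pope, Studer, and Baes [1] estimate $x$ by solving

$$(\mathrm{BPDQ}_{p,q})\qquad \text{minimize }\|\hat x\|_q\quad\text{s.t.}\quad\|z-\mathbf A\hat x\|_p\le\varepsilon_p,$$

with $0<q\le1$. Their main theorem bounds $\|x-\hat x\|_2$ in terms of the coherence of $\mathbf A$.

**Contributions:** We give a short, self-contained proof of this theorem for all $p$ and $q$, under a sparsity condition that does not depend on $q$ and cannot be improved. Two complements, neither used in that proof, settle which norm belongs in the approximation term and refine the constants.

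**Notation:** The sparsity level $k\ge1$ is an integer, called $n_x$ in [1]. The set $\mathrm{supp}_k(x)$ indexes $k$ entries of $x$ of largest modulus (all entries if $k>n_a$). We obtain $x_{\mathcal S}$ from $x$ by zeroing the entries outside $\mathcal S$. The coherence is $\mu=\max_{i\ne j}|a_i^*a_j|$.

## 2. BACKGROUND

The case $p=2$, $q=1$ is basis pursuit de-noising, for which the following is known.

**Theorem 1** ([3, Thm. 2.1], [4, Thm. 1]). *Let $\|n\|_2\le\eta\le\varepsilon_2$ and $\mathcal X=\mathrm{supp}_k(x)$. If*

$$k<(1+\mu^{-1})/2,\tag{1}$$

*then every solution $\hat x$ of $(\mathrm{BPDQ}_{2,1})$ obeys $\|x-\hat x\|_2\le C_0(\eta+\varepsilon_2)+C_1\|x-x_{\mathcal X}\|_1$, with $C_0,C_1$ determined by $\mu$ and $k$.*

The result we reprove extends this to all $p$ and $q$.

**Theorem 2** ([1, Thm. 3]). *Let $\|n\|_p\le\eta\le\varepsilon_p$ and $\mathcal X=\mathrm{supp}_k(x)$. If*

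$$k<\frac{1+\mu^{-1}}{1+(2k)^{1/q-1}},\tag{2}$$

*then every solution $\hat x$ of $(\mathrm{BPDQ}_{p,q})$ obeys*

$$\|x-\hat x\|_2\le C_4\,m^{\frac12-\frac1p}(\eta+\varepsilon_p)+C_5\|x-x_{\mathcal X}\|_q,\tag{3}$$

*with $C_4,C_5$ determined by $\mu$, $k$, and $q$.*

The last term of (3) is the one that the proof in [1] produces; see Eq. (13) there and the lines after it. The statement in [1] has $\|x-x_{\mathcal X}\|_1$ instead. The two versions coincide if $q=1$ or if $x$ is $k$-sparse. Section 4.1 shows that in general the correction is necessary.

The proofs in [1, 3, 4] follow a common plan. They bound the error $h=\hat x-x$ on $\mathcal X$, using upper and lower eigenvalue bounds for a Gram submatrix and an estimate of the cross term between $\mathbf Ah_{\mathcal X}$ and $\mathbf Ah_{\mathcal X^c}$. They then substitute the result into a separate lower bound for $\|\mathbf Ah\|_2^2$. For $q<1$, [1] also needs quasi-triangle inequalities and norm conversions, which produce the factor $(2k)^{1/q-1}$ in (2). The later coherence analysis in [5] covers only exactly sparse signals, under a condition that involves the unknown error vector.

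Our proof is closest to work based on $\|h\|_\infty$. For $q=1$ and exactly sparse $x$, Tang and Nehorai [6, Cor. 3.2] use the bounds $\|h\|_1\le2k\|h\|_\infty$ and $\|h\|_2\le\sqrt{2k}\|h\|_\infty$. Zhou and Yu [7, Thm. 2] allow approximately sparse $x$, still with $q=1$ and with $4k$ in place of $2k$. They also note that the sum of the two error terms can be replaced by their maximum. Both results are expressed through constrained minimal singular values of $\mathbf A$.

The other ingredients also have precedents. Bounding one entry of $h$ by one row of the Gram matrix is classical; see [8] for null vectors and [9, Eq. (12)] for a noisy version. Inequality (6) below is the usual $\ell_q$ cone constraint [1, 10]. Cai and Zhang [11] absorb the approximation error into a bound on the entries of $h$ in their restricted-isometry analysis. Finally, Gribonval and Nielsen [12] showed that (1) gives exact recovery of $k$-sparse vectors from noiseless data for every $q\le1$.

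## 3. COHERENCE-BASED RECOVERY GUARANTEES

Condition (1) says that $\mu(2k-1)<1$. Since this inequality is strict, we can fix a real number $r$, depending only on $\mu$ and $k$, such that

$$r>k\qquad\text{and}\qquad\mu(2r-1)<1.\tag{4}$$

**Theorem 3.** *Let $\|n\|_p\le\eta\le\varepsilon_p$ and $\mathcal X=\mathrm{supp}_k(x)$. Assume (1), and let $r$ satisfy (4). Then every solution $\hat x$ of $(\mathrm{BPDQ}_{p,q})$ obeys*

$$\|x-\hat x\|_2\le\max\Big\{C_4\,m^{\frac12-\frac1p}(\eta+\varepsilon_p),\ C_5\|x-x_{\mathcal X}\|_q\Big\},$$

*where*

$$C_4=\frac{\sqrt{2r}}{1-\mu(2r-1)},\qquad C_5=\frac{\sqrt{2r}}{(r-k)^{1/q}}.\tag{5}$$

*Proof.* The complete argument is in Appendix A. $\square$

Because $(2k)^{1/q-1}\ge1$, condition (2) implies (1). Hence Theorem 3 contains Theorem 2, as well as Theorem 1. The gain can be large: for $\mu=0.01$ and $q=1/2$, condition (2) allows $k\le6$, whereas (1) allows $k\le50$.

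Condition (1) is known to be sharp [3]. Indeed, the $2k$ unit vertices of a regular simplex centered at the origin have coherence $1/(2k-1)$ and sum to zero. With these as columns, two different $k$-sparse vectors yield the same measurements.

The simplification comes from comparing every entry of $h$ with a single number $M$, the larger of $\|h\|_\infty$ and a multiple of the approximation error. The cone constraint then becomes $\|h\|_q^q\le2rM^q$. Since no entry exceeds $M$ in modulus, the exponent $q$ can be raised to $1$ or $2$ at no cost. One row of the Gram matrix finishes the proof. The eigenvalue bounds, the cross-term estimate, the lower bound on the quadratic form, and the quasi-triangle inequalities all drop out.

## 4. COMPLEMENTS

### 4.1. The approximation term

For $q<1$, the $\ell_q$ quasi-norm in (3) cannot be replaced by the $\ell_1$-norm, however small the positive coherence is.

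**Proposition 4.** *Fix $q,\mu\in(0,1)$ and let $\eta=\varepsilon_p=0$. There are dictionaries of coherence exactly $\mu$ and signals $x$ with $\|x\|_1$ arbitrarily small, for which $(\mathrm{BPDQ}_{p,q})$ has a unique solution $\hat x$ and $\|x-\hat x\|_2\ge1$.*

*Proof.* See Appendix B. $\square$

An $\ell_1$ version does follow from Theorem 3 if $C_5$ may depend on the dimension, because $\|v\|_q\le n_a^{1/q-1}\|v\|_1$. The construction in Appendix B shows that this power of $n_a$ is necessary.

### 4.2. Size of the constants

Theorem 2 does not prescribe its constants. Still, $C_4$ in (5) carries a factor $\sqrt r$ that the longer proofs avoid. Using $k$ rows of the Gram matrix instead of one removes it.

**Proposition 5.** *Theorem 3 remains true when $C_4$ is multiplied by $\sqrt{(1+\mu(k-1))/k}$. Consequently, if $\mu>0$ and $D=1-\mu(2k-1)>0$, its conclusion also holds with*

$$C_4=11/D,\qquad C_5=\sqrt{1+\mu^{-1}}\,(8\mu/D)^{1/q}.$$

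*Proof.* See Appendix B. $\square$

For $q=1$, these values are within absolute factors of the constants displayed at the end of the proof in [1].

## 5. CONCLUSION

Stability of $(\mathrm{BPDQ}_{p,q})$ follows from the cone constraint and a single row of the Gram matrix. The argument treats noise, approximate sparsity, and all $q\in(0,1]$ together, and it reaches the optimal threshold $k<(1+\mu^{-1})/2$.

## A. PROOF OF THEOREM 3

Put $h=\hat x-x$, $\sigma=\|x_{\mathcal X^c}\|_q$, and

$$M=\max\big\{\|h\|_\infty,\ \sigma/(r-k)^{1/q}\big\}.$$

As $x$ is feasible, $\|\hat x\|_q^q\le\|x\|_q^q$. Together with $|a+b|^q\le|a|^q+|b|^q$, this gives

$$\|h_{\mathcal X^c}\|_q^q\le\|\hat x_{\mathcal X^c}\|_q^q+\sigma^q\le\|x_{\mathcal X}\|_q^q-\|\hat x_{\mathcal X}\|_q^q+2\sigma^q\le\|h_{\mathcal X}\|_q^q+2\sigma^q.\tag{6}$$

Hence $\|h\|_q^q\le2kM^q+2\sigma^q\le2rM^q$. Since $|h_i|^t\le M^{t-q}|h_i|^q$ for $t=1,2$, we get

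$$\|h\|_1\le2rM\qquad\text{and}\qquad\|h\|_2\le\sqrt{2r}\,M.\tag{7}$$

If $M=\sigma/(r-k)^{1/q}$, then (7) says that $\|h\|_2\le C_5\sigma$. Otherwise $M=|h_j|$ for some $j$, and

$$\|\mathbf Ah\|_2\ge|a_j^*\mathbf Ah|\ge|h_j|-\mu\sum_{i\ne j}|h_i|\ge\big(1-\mu(2r-1)\big)M.\tag{8}$$

By (7), $\|h\|_2\le C_4\|\mathbf Ah\|_2$ in this case. Finally, $\mathbf Ah=(\mathbf A\hat x-z)+n$, so Hölder's inequality gives $\|\mathbf Ah\|_2\le m^{\frac12-\frac1p}\|\mathbf Ah\|_p\le m^{\frac12-\frac1p}(\eta+\varepsilon_p)$. $\square$

## B. PROOFS OF THE COMPLEMENTS

*Proof of Proposition 4.* Fix an integer $L\ge1+\mu^{-1}$. Let $u_1,\dots,u_L\in\mathbb R^{L-1}$ be the unit vertices of a regular simplex centered at the origin. Their pairwise inner products are $-1/(L-1)$, and their only linear relation, up to scaling, is $\sum_iu_i=0$. Let $v_1,v_2\in\mathbb R^2$ be unit vectors with inner product $\mu$.

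For an integer $R$, put $\tau=(2L/R)^{1/q}$ and $c=\tau\sqrt R/L$. Since $c\to0$ as $R\to\infty$, we may assume $c\le\mu$. Let $\mathbf A$ have the following $L+R+2$ unit columns in $\mathbb C^{L-1}\oplus\mathbb C^R\oplus\mathbb C^2$:

$$\Big(\sqrt{1-c^2}\,u_i,\ \tfrac\tau L\mathbf 1,\ 0\Big)\ \ (i\le L),\qquad(0,e_j,0)\ \ (j\le R),\qquad(0,0,v_1),\quad(0,0,v_2).$$

Here $\mathbf 1$ is the all-ones vector and the $e_j$ are the standard basis vectors. The inner products of distinct columns are $c^2-(1-c^2)/(L-1)$, $\tau/L$, $0$, and $\mu$. All lie in $[-\mu,\mu]$, so the coherence is exactly $\mu$.

Take $x=(0,\tau\mathbf 1,0)$, with blocks of lengths $L$, $R$, and $2$. The solutions of $\mathbf Aw=\mathbf Ax$ are exactly the vectors $w=(\lambda\mathbf 1,(1-\lambda)\tau\mathbf 1,0)$ with $\lambda\in\mathbb C$. They satisfy

$$\|w\|_q^q=L|\lambda|^q+2L|1-\lambda|^q\ge L+L|1-\lambda|^q.$$

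The unique minimizer therefore has $\lambda=1$, and $\|x-\hat x\|_2\ge\sqrt L$. On the other hand, $\|x\|_1=(2L)^{1/q}R^{1-1/q}\to0$ as $R\to\infty$. $\square$

*Proof of Proposition 5.* Keep $h$ and $\sigma$ as in Appendix A. Let $\mathcal S=\mathrm{supp}_k(h)$, and now put

$$M=\max\big\{\|h_{\mathcal S}\|_2/\sqrt k,\ \sigma/(r-k)^{1/q}\big\}.$$

Then $|h_i|\le M$ for $i\notin\mathcal S$, and Hölder's inequality gives $\|h_{\mathcal S}\|_t^t\le kM^t$ for $0<t\le2$. By (6) and the choice of $\mathcal S$,

$$\|h_{\mathcal S^c}\|_q^q\le\|h_{\mathcal S}\|_q^q+2\sigma^q\le(2r-k)M^q.$$

So $\|h_{\mathcal S^c}\|_t^t\le(2r-k)M^t$ for $t=1,2$, and (7) holds again. It remains to treat the case $M=\|h_{\mathcal S}\|_2/\sqrt k$.

The middle inequality of (8) holds for every $j$ and gives $(1+\mu)|h_j|\le|a_j^*\mathbf Ah|+2r\mu M$. Let $\mathbf A_{\mathcal S}$ consist of the columns indexed by $\mathcal S$. Taking $\ell_2$-norms over $j\in\mathcal S$ yields

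$$\big(1-\mu(2r-1)\big)\sqrt k\,M\le\|\mathbf A_{\mathcal S}^*\mathbf Ah\|_2\le\sqrt{1+\mu(k-1)}\,\|\mathbf Ah\|_2.$$

The last step uses that no eigenvalue of $\mathbf A_{\mathcal S}^*\mathbf A_{\mathcal S}$ exceeds its largest absolute row sum. Together with (7), this proves the first claim.

For the second claim, put $K=(1+\mu^{-1})/2$, so that $D=2\mu(K-k)$. Apply the first claim with sparsity level $k'=\max\{k,\lfloor K/2\rfloor\}$ and $r=(k'+K)/2$. Passing from $k$ to $k'$ cannot increase the approximation error. Moreover,

$$2r\le\min\{5k',2K\},\qquad\mu(k'-1)\le\tfrac12,\qquad r-k'=K-r\ge\frac D{8\mu}.$$

In particular, $1-\mu(2r-1)=2\mu(K-r)\ge D/4$. The two constants are thus at most $4\sqrt{15/2}\,/D<11/D$ and $\sqrt{2K}\,(8\mu/D)^{1/q}$. $\square$

## C. REFERENCES

[1] G. Pope, C. Studer, and M. Baes, "Coherence-based recovery guarantees for generalized basis-pursuit de-quantizing," *Proc. IEEE ICASSP*, 2012.

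[2] L. Jacques, D. K. Hammond, and M. J. Fadili, "Dequantizing compressed sensing: When oversampling and non-Gaussian constraints combine," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, pp. 559–571, 2011.

[3] T. T. Cai, L. Wang, and G. Xu, "Stable recovery of sparse signals and an oracle inequality," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, pp. 3516–3522, 2010.

[4] C. Studer and R. G. Baraniuk, "Stable restoration and separation of approximately sparse signals," arXiv:1107.0420.

[5] Z.-L. Dong, X.-Q. Yang, and Y.-H. Dai, "A unified recovery bound estimation for noise-aware $\ell_q$ optimization model in compressed sensing," arXiv:1609.01531.

[6] G. Tang and A. Nehorai, "Verifiable and computable performance analysis of sparsity recovery," arXiv:1102.4868.

[7] Z. Zhou and J. Yu, "Sparse recovery based on $q$-ratio constrained minimal singular values," arXiv:1801.06358.

[8] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Trans. Inf. Theory*, vol. 49, no. 12, pp. 3320–3325, 2003.

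[9] K. Lounici, "Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators," *Electron. J. Stat.*, vol. 2, pp. 90–102, 2008.

[10] S. Foucart and M.-J. Lai, "Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$," *Appl. Comput. Harmon. Anal.*, vol. 26, no. 3, pp. 395–407, 2009.

[11] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, pp. 122–132, 2014.

[12] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.*, vol. 22, no. 3, pp. 335–355, 2007.
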